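# Heterogeneous Batches of Size n Are Worth Byzantine Batches of Size n²

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous stream, each batch of $n$ observations is sampled from a central law with probability $1-\epsilon$ and from a law of its own otherwise. This model is commonly benchmarked against Byzantine contamination, where an outlier batch may be anything. We determine the exchange rate between the two. For every statistical model and every metric loss, the heterogeneous error floor at batch size $n$ lies between the Byzantine floors at sizes $cn^2$ and $Cn^2$, with universal constants. With $B$ batches, the effective size is $n\min\{n,\log B\}$ once $B$ exceeds a polynomial in $1/\epsilon$ and the entropy of the model. The floor for discrete distributions thus falls from $\epsilon/\sqrt n$ to $\epsilon/n$, and that for finite-variance means from $\sqrt{\epsilon/n}$ to $\sqrt\epsilon/n$. For a location family with Fisher information $I$, the minimax bias is asymptotically $\arcsin(\epsilon/(1-\epsilon))/(n\sqrt I)$.

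## 1 Introduction

Let $P$ be an unknown central law on a standard Borel space $\mathcal X$. In round $b=1,\dots,B$, a hidden label $A_b\sim\text{Bernoulli}(\epsilon)$ is drawn independently, where $0<\epsilon<1/2$. The learner then receives $n$ independent observations, from $P$ if $A_b=0$ and from a fixed unknown law $Q_b$ if $A_b=1$. This is the streaming model of Anonymous (2027), with no restriction on the laws $Q_b$. If the $Q_b$ are drawn from a prior $\pi$, each batch has law

$$(1-\epsilon)P^n+\epsilon\int Q^n\,\pi(dQ).\tag{1}$$

The Byzantine model replaces the integral by an arbitrary law on $\mathcal X^n$.

Anonymous (2027) obtain an error floor for location and regression, and assess it against the Byzantine minimax rate (their Remark 1). Yet a heterogeneous batch is still an i.i.d. sample from something. We ask how much this fact alone is worth.

### 1.1 Related work

**Byzantine batches.** Two laws can be confused by Byzantine contamination exactly when $\mathrm{TV}(P^n,P'^n)\le\epsilon/(1-\epsilon)$ (see Chen et al., 2018). This gives the floor $\epsilon/\sqrt n$ for discrete distributions (Qiao & Valiant, 2018; Jain & Orlitsky, 2020) and in distributed and multi-task learning (Yin et al., 2018; Tian et al., 2026). Avital et al. (2026) characterize this distance up to constants.

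**Structured outliers.** When outliers are shifts of a known noise law, deconvolution can remove the floor (Kotekal & Gao, 2024; Diakonikolas et al., 2026). We assume no such common shape. For a population of coins, each tossed $n$ times, the mixing law can be learned at resolution $1/n$ (Tian et al., 2017), or $\max\{1/n,1/\sqrt{n\log B}\}$ with $B$ coins (Vinayak et al., 2019). These rates are the closest statistical precedent. The general case does not follow by binary quantization, which can lose an unbounded factor in Hellinger distance (Pensia et al., 2024). Work on general grouped samples treats the identifiability of mixtures with few components (Vandermeulen & Scott, 2019), whereas our $\pi$ is arbitrary.

**Quantum query algorithms.** Belovs (2019) shows that quantum queries distinguish two laws quadratically faster than samples do. With the polynomial method (Beals et al., 2001), this gives the constant-advantage, finite-alphabet case of our Lemma 10. Contamination requires every advantage level $\epsilon$, and Hellinger distance does not determine the answer when $\epsilon$ is small. Our polynomials are derived from the complex-phase Grover operator of Kothari & O'Donnell (2023). The proofs use no quantum computation.

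### 1.2 Main contribution

> *How large must Byzantine batches be to reveal as much about the central law as heterogeneous batches of size $n$? Does the answer depend on the model?*

The answer is of order $n^2$, whatever the model.

- **A squaring law.** Statistics of $n$ observations that are bounded in mean separate any two laws as well as bounded statistics of $n^2$ observations do (Theorem 2).
- **Finite streams.** We determine the logarithm of the number of batches needed for testing, and the effective batch size for estimation, up to constants (Theorems 3 and 4). Corollary 5 interpolates between the two contamination models.
- **An exact constant.** Theorem 6 gives the heterogeneous counterpart of Huber's (1964) minimax bias formula.

### 1.3 Notation

We write $Q^n$ for a product law, $Qg=\int g\,dQ$, and $\|\mu\|$ for the total mass of $|\mu|$. For a pair $P,P'$, let $V_N=\frac12\|P^N-P'^N\|$, with $V_0=0$. Put $\bar\epsilon=\epsilon/(1-\epsilon)$. The positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, are universal unless stated otherwise.

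## 2 A toy example: two coins

Let $\mathcal X=\{-1,1\}$, and let $P,P'$ have means $\pm\eta$. Against a Byzantine adversary, a batch score must be bounded pointwise. The mean of a score with values in $[-1,1]$ differs by $O(\sqrt n\,\eta)$ between the two coins, so contamination hides any $\eta\le c\epsilon/\sqrt n$.

Against heterogeneous batches, only the mean of the score must be bounded. For $n=3$, the score

$$h=x_1+x_2+x_3-4x_1x_2x_3$$

can equal $5$. Its expectation under a coin with mean $\theta$, however, is $3\theta-4\theta^3\in[-1,1]$.

For any odd $n$, the function $\sin(n\arcsin\theta)$ is a Chebyshev polynomial up to sign. Replacing $\theta^j$ by $x_1\cdots x_j$ estimates it without bias. It is bounded by one and has slope $n$ at the origin, so it separates the coins at $\eta\asymp\epsilon/n$. This calculation is classical. We show next that the same gain, and no more, is available for every pair of laws.

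## 3 The general setting

### 3.1 Mean-bounded scores

For a bounded measurable $h:\mathcal X^n\to\mathbb R$, put $f_h(Q)=Q^nh$. Call $h$ *mean-bounded* if $|f_h(Q)|\le1$ for every law $Q$. Define

$$D_n(P,P')=\tfrac12\sup\{f_h(P)-f_h(P'):h\text{ is mean-bounded}\}.$$

Define $D_{n,L}$ in the same way under the further constraint $|h|\le e^{2L}$. Both quantities satisfy the triangle inequality and are nondecreasing in their indices. Also $V_n\le D_{n,L}\le D_n\le1$.

Call $P,P'$ *confusable* if one batch law has the form (1) for both.

**Lemma 1.** *The laws $P,P'$ are confusable if and only if $D_n\le\bar\epsilon$.*

The smallest Byzantine batch size that separates $P\ne P'$ is

$$N^*=\min\{N:V_N>\bar\epsilon\}.$$

**Theorem 2 (Squaring law).** *For all $P,P'$ and all integers $1\le L\le n$,*

$$D_{n,L}\asymp V_{nL},\qquad D_n=D_{n,n}\asymp V_{n^2}.\tag{2}$$

*Moreover, there is a universal $C_0\ge2$ such that, for $\epsilon\le1/4$,*

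$$nL\le N^*/C_0\ \Longrightarrow\ D_{n,L}\le\epsilon/4,\qquad nL\ge C_0N^*\ \Longrightarrow\ D_{n,L}>3\epsilon.\tag{3}$$

The threshold is explicit. Let $u=d(P-P')/d(P+P')$ and $M=(P+P')/2$. For $\epsilon\le1/4$, Corollary 3.3 of Avital et al. (2026) gives $N^*\asymp\max\{1,\ \epsilon^2/M[\min(u^2,\epsilon|u|)]\}$.

### 3.2 A one-pass algorithm

Let $\mathcal P$ be a model for $P$. Suppose that every member of $\mathcal P$ is within total variation $\epsilon/(880n^2)$ of one of $P_1,\dots,P_J\in\mathcal P$. We use the minimum-distance principle of Yatracos (1985), with mean-bounded scores in place of indicators.

**Algorithm 1 (Minimum distance with mean-bounded scores)**

1. Set $L=\min\{n,\lfloor\frac18\log B\rfloor\}$.
2. For each $i,j$, choose a mean-bounded $h_{ij}$ with $|h_{ij}|\le e^{2L}$ whose mean $f_{ij}$ satisfies $f_{ij}(P_i)-f_{ij}(P_j)\ge1.9\,D_{n,L}(P_i,P_j)$.
3. As each batch arrives, update the running average $S_{ij}$ of every $h_{ij}$, then discard the batch.
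4. Return a $\hat P\in\{P_1,\dots,P_J\}$ that minimizes $\max_{i,j}|S_{ij}-f_{ij}(\hat P)|$.

### 3.3 Guarantees and their interpretation

Let $B^*$ be the least number of batches with which $P$ can be tested against $P'$, with both error probabilities at most $1/3$ for every sequence $(Q_b)$.

**Theorem 3 (Testing).** *Let $\epsilon\le1/4$ and $P\neq P'$.*

1. *If $n^2\le N^*/C_0$, then $B^*=\infty$.*
2. *If $n^2\ge C_0N^*$, then $B^*\le C\epsilon^{-2}e^{CN^*/n}$.*
3. *If $n\le N^*/C_0$, then $B^*\ge(4\epsilon)^{-1}e^{N^*/(C_0n)}$.*

In the window $\sqrt{C_0N^*}\le n\le N^*/C_0$, no number of Byzantine batches suffices. For heterogeneous batches, $\log B^*\asymp N^*/n+\log(1/\epsilon)$ there.

Now let the loss $\ell$ be any pseudometric on $\mathcal P$. Define the floors

$$\omega_{\rm het}(n)=\tfrac12\sup\{\ell(P,P'):D_n\le\bar\epsilon\},\qquad \omega_{\rm Byz}(N)=\tfrac12\sup\{\ell(P,P'):V_{\lfloor N\rfloor}\le\bar\epsilon\}.$$

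If the batch law is known exactly, the optimal worst-case error lies between the floor and twice the floor. For a real parameter it equals the floor, since one can report the midpoint of the compatible values.

**Theorem 4 (Estimation).** *Let $\epsilon\le1/4$. For every $\mathcal P$ and $\ell$,*

$$\omega_{\rm Byz}(C_0n^2)\le\omega_{\rm het}(n)\le\omega_{\rm Byz}(\max\{1,n^2/C_0\}).\tag{4}$$

*For $B\ge3$, put $N_B=n\min\{n,\log B\}$.*

1. *No estimator guarantees an error bound smaller than $\omega_{\rm Byz}(C_0N_B)$ with probability $2/3$ for all $P\in\mathcal P$ and all $(Q_b)$.*
2. *Let $\delta\in(0,1)$ and $\sqrt B\ge200\epsilon^{-2}\log(2J^2/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies $\ell(\hat P,P)\le2\,\omega_{\rm Byz}(cN_B)$.*

The same tools handle a mixture of the two kinds of outlier.

**Corollary 5 (Partly Byzantine streams).** *Let $\epsilon\le1/4$. Suppose that an outlier batch is Byzantine with probability $\rho\in(0,1]$ and heterogeneous otherwise. Then the floor lies between $\omega_{\rm Byz}(C_0N_\rho)$ and $\omega_{\rm Byz}(cN_\rho)$, where $N_\rho=n\min\{n,\log(e/\rho)\}$.*

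For regular models we can identify the constant. Let $\alpha=\arccos\int\sqrt{dP\,dP'}$.

**Theorem 6 (Exact minimax bias).**

1. *Every pair satisfies $D_n\le\sin\min\{n\alpha,\pi/2\}$.*
2. *Let $(P_\theta)_{\theta\in\mathbb R}$ be differentiable in quadratic mean at $0$, with Fisher information $I>0$. If $n\to\infty$ and $n\theta\to v\in(0,\infty)$, then $D_n(P_0,P_\theta)\to\sin\min\{v\sqrt I/2,\pi/2\}$.*
3. *For a location family with finite Fisher information $I$, loss $|\theta-\theta'|$, and any fixed $\epsilon\in(0,1/2)$,*

$$\omega_{\rm het}(n)=(1+o(1))\,\frac{\arcsin\bar\epsilon}{n\sqrt I}.$$

For $N(\theta,1)$, Huber's formula gives $\omega_{\rm Byz}(n)=n^{-1/2}\Phi^{-1}\big(\frac1{2(1-\epsilon)}\big)$. Its constant diverges as $\epsilon\to1/2$, while the heterogeneous constant tends to $\pi/2$.

**Remark 1 (A trusted batch).** Anonymous (2027) assume that the first batch is clean. Our upper bounds do not need this. The lower bounds in Theorems 3 and 4 remain valid with it (Appendix C.2).

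## 4 Examples

Table 1 applies (4) to four problems. Appendix E verifies the entries.

**Table 1.** Orders of the error floors for $\epsilon\le1/4$. Constants in the third row may depend on $q$.

| Central model and loss | Byzantine | Heterogeneous |
|---|---|---|
| Laws on $p\ge2$ symbols, total variation | $\epsilon/\sqrt n$ | $\epsilon/n$ |
| $N(\theta,I_p)$, Euclidean distance | $\epsilon/\sqrt n$ | $\epsilon/n$ |
| Real mean, $q$-th absolute central moment at most 1, $q\ge2$ | $\epsilon/\sqrt n+(\epsilon/n)^{1-1/q}$ | $\epsilon/n+(\epsilon/n^2)^{1-1/q}$ |
| Uniform$[0,\theta]$, error in $\log\theta$ | $\epsilon/n$ | $\epsilon/n^2$ |

No entry depends on $p$. In the first row one can take $\log J\le Cp\log(n/\epsilon)$. Hence, for $B\ge C(p\,\epsilon^{-2}\log(n/\epsilon))^2$, the minimax total variation error is of order

$$\frac{\epsilon}{\sqrt{n\min\{n,\log B\}}}.$$

## 5 Conclusion

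Independence within outlier batches squares the effective batch size in every statistical model. A finite stream collects this gain at the rate $\log B$, and a Byzantine share $\rho$ among the outliers caps it at $\log(e/\rho)$. Any Byzantine floor known as a function of the batch size therefore yields the corresponding heterogeneous floor.

## References

- Anonymous (2027). Robust statistical learning from streaming data: an adaptive transfer perspective. ICLR submission.
- A. Avital, A. Kontorovich, R. Vershynin, G. Zou (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf (2001). Quantum lower bounds by polynomials. *J. ACM*.
- A. Belovs (2019). Quantum algorithms for classical probability distributions. arXiv:1904.02192.
- L. Bos, N. Levenberg, S. Waldron (2008). Pseudometrics, distances and multivariate polynomial inequalities. *J. Approx. Theory*.
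- M. Chen, C. Gao, Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- I. Diakonikolas, G. Iakovidis, D. Kane, S. Liu (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
- P. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- A. Jain, A. Orlitsky (2020). Optimal robust learning of discrete distributions from batches. *ICML*.
- S. Kotekal, C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- R. Kothari, R. O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.
- A. Pensia, V. Jog, P.-L. Loh (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*.
- Y. Polyanskiy, Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint.
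- M. Qiao, G. Valiant (2018). Learning discrete distributions from untrusted batches. *ITCS*.
- K. Tian, W. Kong, G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- Y. Tian, M. Li, M. Avella Medina (2026). Contaminated multi-task learning with heterogeneity. arXiv:2607.02681.
- R. Vandermeulen, C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*
- R. Vinayak, W. Kong, G. Valiant, S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.

## A Limitations and open directions

**Restricted outliers.** Our lower bounds let $Q_b$ be any law. If $Q_b$ must lie in a smaller family, the upper bounds persist but need not be sharp. For Gaussian shifts the floor is zero (Kotekal & Gao, 2024).

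**Stream length.** The full quadratic gain requires exponentially many batches in $n$. Theorem 3 leaves a gap between the prefactors $\epsilon^{-1}$ and $\epsilon^{-2}$, and the entropy condition in Theorem 4 is not optimized.

**Computation.** Algorithm 1 stores $J^2$ averages. We make no claim that it is efficient.

## B Proof of Theorem 2

Assume $P\ne P'$. Put $M=(P+P')/2$ and $\Delta=P-P'$. We compare both $D_{n,L}$ and $V_N$ with

$$K_N=\sup\{\Delta g:\ |g|\le N,\ Mg^2\le N\},\qquad N\ge1\text{ real}.$$

Rescaling $g$ shows that

$$K_1=2V_1,\qquad \sqrt\lambda\,K_N\le K_{\lambda N}\le\lambda K_N\quad(\lambda\ge1).\tag{5}$$

Symmetrizing $h$ preserves $f_h$ and any bound on $|h|$, so we may take scores to be symmetric.

### B.1 Upper bounds

**Lemma 7 (Polarization).** *A symmetric mean-bounded score satisfies $|h|\le e^{2n}$. Hence $D_n=D_{n,n}$.*

*Proof.* By inclusion–exclusion,

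$$n!\,h(x_1,\dots,x_n)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\Big(\sum_{i\in S}\delta_{x_i}\Big)^nh.$$

Each summand has modulus at most $n^n$. Thus $|h|\le2^nn^n/n!\le(2e)^n\le e^{2n}$. □

**Lemma 8 (Markov–Bernstein bound).** *We have $D_{n,L}\le44K_{nL}$. In particular, $V_n\le44K_n$ and $D_n\le44K_{n^2}$.*

*Proof.* Let $h$ be symmetric and mean-bounded, with $|h|\le e^{2L}$. Put $N=nL$ and

$$\psi_Q(x)=n\{Q^{n-1}h(x,\cdot)-f_h(Q)\}.$$

Then $Q\psi_Q=0$, and the derivative of $f_h$ at $Q$ along a signed measure $\nu$ of mass zero is $\nu\psi_Q$. Consider the two paths

$$Q_z=(\cos z+v\sin z)^2Q,\qquad Q_z=\cos^2z\;Q+\sin^2z\;\delta_x,$$

where $v$ is bounded and real, $Qv=0$ and $Qv^2=1$. For real $z$ these are probability laws. For complex $z$,

$$\|Q_z\|\le|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)\le e^{2(\operatorname{Im}z)^2}.$$

The trigonometric polynomial $\varphi(z)=Q_z^nh$ is therefore bounded by $1$ on the real line and by $e^{4L}$ on the lines $|\operatorname{Im}z|=\sqrt{L/n}$. The three-lines theorem gives $|\varphi(z)|\le e^{4\sqrt N|\operatorname{Im}z|}$ between them. Hence $|\varphi|\le e$ on the disc $|z|\le1/(4\sqrt N)$. Cauchy's estimates give

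$$|\varphi'(0)|\le4e\sqrt N,\qquad|\varphi''(0)|\le32eN.$$

On the first path, $\varphi'(0)=2Q(v\psi_Q)$. On the second, $\varphi''(0)=2\psi_Q(x)$. Optimizing over $v$ and $x$ yields

$$Q\psi_Q^2\le4e^2N,\qquad|\psi_Q|\le16eN.$$

For $|s|<1$, the law $M_s=M+s\Delta/2$ dominates $(1-|s|)M$. Thus $\sqrt{1-|s|}\,\psi_{M_s}/(16e)$ is feasible for $K_N$, and

$$f_h(P)-f_h(P')=\frac12\int_{-1}^1\Delta\psi_{M_s}\,ds\le8eK_N\int_{-1}^1\frac{ds}{\sqrt{1-|s|}}=32eK_N.$$

Since $16e<44$, the lemma follows. □

### B.2 Lower bounds

Given $N$, put $\kappa=\min\{1,K_N\}$. Scale a feasible function so that its $\Delta$-integral is $\kappa/2$, and subtract its $M$-mean. The resulting $g$ satisfies

$$|g|\le2N,\qquad Pg^2\le2N,\quad P'g^2\le2N,\qquad Pg=-P'g=\kappa/4.\tag{6}$$

The comparison $V_N\asymp\min\{1,K_N\}$ is a dual form of a result of Avital et al. (2026). We include a short proof of the version we need.

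**Lemma 9.** *For integers $N\ge1$, $V_N\ge\min\{0.9,K_N/286\}$.*

*Proof.* Under either law, the average of a feasible function over $N$ observations has variance at most $2$. Thresholding at the midpoint and applying Chebyshev's inequality gives $V_N\ge1-16/K_N^2$. This exceeds $0.9$ if $K_N\ge13$. It therefore suffices to show $V_N\ge\kappa/22$.

With $g$ from (6), set $\gamma=g/(4N)$ and $w=\sqrt{1-\gamma^2}+i\gamma$. The numbers $z=Pw$ and $z'=P'w$ lie within $3/(16N)$ of $1$, and $|z-z'|\ge\kappa/(8N)$. Every $\zeta$ on the segment between them has $|\zeta^{N-1}-1|\le e^{3/16}-1<1/4$. Since $\prod_jw(x_j)$ has modulus one,

$$2V_N\ge|z^N-z'^N|\ge\tfrac34N|z-z'|\ge3\kappa/32.\qquad\square$$

The next lemma is the main step.

**Lemma 10 (Quadratic gain).** *We have $D_n\ge\min\{1,K_{n^2}\}/6480$.*

*Proof.* For $n<18$, use $D_n\ge V_1\ge K_{n^2}/(2n^2)$. Otherwise put $t=9/n\le1/2$ and $N=t^{-2}$, and take $\kappa$ and $g$ as in (6).

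Let $\gamma=tg/4$, so that $|\gamma|\le1/(2t)$. Define $y:\mathcal X\to[-1/t,1/t]$ by

$$\frac{y}{1+t^2y^2}=\gamma.$$

Then $0\le y\gamma\le2\gamma^2$. Put $w=(1-iy)/(1+iy)$, which has modulus one.

*A family of mean-bounded scores.* For any law $Q$, define

$$F_Q(z)=Q\Big[\frac{1-zw}{1+zw}\Big],\qquad|z|<1.$$

This function is holomorphic with positive real part, and $F_Q(0)=1$. The same is then true of its reciprocal. Carathéodory's coefficient inequality gives

$$\frac1{F_Q(z)}=1+2\sum_{k\ge1}a_k(Q)z^k,\qquad|a_k(Q)|\le1.$$

Inverting the series $F_Q(z)=1+2\sum_{j\ge1}(-z)^jQ(w^j)$ shows that $a_k(Q)$ is a fixed polynomial of degree at most $k$ in $Q(w),\dots,Q(w^k)$. So $a_k(Q)=Q^kh_k$ for a bounded complex function $h_k$. The real part of any unimodular multiple of $h_k$ is mean-bounded. Therefore

$$|a_k(P)-a_k(P')|\le2D_k.\tag{7}$$

*Separation at one point.* Let $r=(1-t)/(1+t)\le e^{-2t}$. Direct calculation gives

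$$F_Q(r)=Q\Big[\frac{t+iy}{1+ity}\Big]=t+(1-t^2)\{iQ\gamma+tQ(y\gamma)\}.$$

By (6), $P\gamma=-P'\gamma=t\kappa/16$, and $Q\gamma^2\le1/8$ for $Q\in\{P,P'\}$. Thus $|F_Q(r)|\le21t/16$ for both laws. The imaginary parts of the two values differ by at least $3t\kappa/32$. Together with (7), this yields

$$\frac{\kappa}{20t}\le\Big|\frac1{F_P(r)}-\frac1{F_{P'}(r)}\Big|\le4\sum_{k\ge1}e^{-2kt}D_k.\tag{8}$$

*Removing the high degrees.* For $k\le n$ we have $D_k\le D_n$. For $k>n$ we claim that $D_k\le44(kt)^2\kappa$. If $\kappa=K_N$, this follows from Lemma 8 and (5). If $\kappa=1$, it is trivial. The tail of (8) is thus bounded by a multiple of $\kappa$, however small $\kappa$ is.

Now use $x^2e^{-x}\le1$ for $x\ge0$, together with $\sum_{k\ge1}e^{-2kt}\le1/(2t)$ and $\sum_{k>n}e^{-kt}\le e^{-9}/t$. Then (8) becomes

$$\kappa/20\le2D_n+176e^{-9}\kappa\le2D_n+\kappa/40.$$

So $D_n\ge\kappa/80$. Finally, (5) gives $\kappa\ge\min\{1,K_{n^2}\}/81$. □

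### B.3 Main proof

**Blocking.** Put $m=\lfloor n/L\rfloor$, and regard $L$ disjoint blocks of size $m$ as $L$ observations in $\mathcal X^m$. A symmetric mean-bounded score of these observations is also mean-bounded on $\mathcal X^n$. By Lemma 7 it is bounded by $e^{2L}$. Lemmas 10, 8 and 9, in that order, give

$$D_{n,L}\ge D_L(P^m,P'^m)\gtrsim\min\{1,K_{L^2}(P^m,P'^m)\}\gtrsim V_{mL^2}\gtrsim\min\{1,K_{mL^2}\}.$$

As $mL^2\ge nL/2$, we obtain $D_{n,L}\ge c_1\min\{1,K_{nL}\}$ for a universal $c_1>0$. With Lemmas 7–9, this proves (2).

**Amplification.** We strengthen the last bound to

$$D_{n,L}\ge\min\{0.9,\,cK_{nL}\}.\tag{9}$$

Suppose that $D_{n',L'}\ge c_1$, and choose a corresponding $h$ with $f_h(P)-f_h(P')\ge c_1$. Let $S:\{-1,1\}^k\to\{-1,1\}$ indicate whether the average of its arguments exceeds the midpoint of these two means. Its multilinear extension

$$S(x)=\sum_\sigma S(\sigma)\prod_j\frac{1+\sigma_jx_j}2$$

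satisfies $|S(x)|\le\prod_j\max\{1,|x_j|\}$.

Apply $S$ to the values of $h$ on $k$ disjoint blocks. The resulting score is bounded by $e^{2kL'}$, and its mean is $S(f_h(Q),\dots,f_h(Q))\in[-1,1]$. Hoeffding's inequality for independent signs gives

$$D_{kn',kL'}\ge1-2e^{-kc_1^2/8}\ge0.9$$

for a universal integer $k$.

Now suppose $K_{nL}\ge286k^2$. If $L<k$, then $K_n\ge286$, so $D_{n,L}\ge V_n\ge0.9$. If $L\ge k$, take $n'=\lfloor n/k\rfloor$ and $L'=\lfloor L/k\rfloor$. Then $K_{n'L'}\ge K_{nL}/(4k^2)\ge1$, so $D_{n',L'}\ge c_1$ and again $D_{n,L}\ge0.9$. For $K_{nL}<286k^2$, the blocking bound already gives (9).

**Thresholds.** Lemma 8 gives $K_{N^*}\ge\epsilon/44$. If $nL\ge C_0N^*$, then $K_{nL}\ge\sqrt{C_0}\,\epsilon/44$ by (5). For large $C_0$, (9) gives $D_{n,L}>3\epsilon$, because $3\epsilon<0.9$.

If $nL\le N^*/C_0$, then $N^*\ge2$ and $V_{N^*-1}\le\bar\epsilon\le1/3$. Lemma 9 and (5) give $K_{N^*}\le572\bar\epsilon$. Hence $D_{n,L}\le44\cdot572\,\bar\epsilon/\sqrt{C_0}$, which is at most $\epsilon/4$ for large $C_0$. This proves (3). □

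## C Proofs of the statistical guarantees

### C.1 From scores to mixtures

The argument uses the duality between polynomials and moment-matching priors (see Polyanskiy & Wu, 2019).

**Lemma 11.** *If $D_{n,L}\le\epsilon/2$, there are laws $G,G'$ of the form (1), with centers $P,P'$, such that $\mathrm{TV}(G,G')\le\epsilon e^{-2L}$.*

*Proof of Lemmas 1 and 11.* We first find signed measures $\mu$ and $R$ with

$$P^n-P'^n=\int Q^n\mu(dQ)+R,\qquad\|\mu\|+e^{2L}\|R\|\le2D_{n,L}.\tag{10}$$

We may assume $\mathcal X=[-1,1]$. Indeed, $P=(1+u)M$ and $P'=(1-u)M$, so the two laws share a conditional law of $x$ given $u(x)$. Passing to $u$ does not increase $D_{n,L}$ or $D_n$. Applying the shared Markov kernel in each coordinate carries (10) back to $\mathcal X$.

The space $\mathcal M$ of laws on $[-1,1]$ is compact and metrizable in the weak topology. For continuous $h$, regard $(f_h,e^{-2L}h)$ as a continuous function on the disjoint union $\mathcal M\sqcup\mathcal X^n$. On this subspace, the functional $f_h(P)-f_h(P')$ has norm at most $2D_{n,L}$. The Hahn–Banach and Riesz theorems give (10). Using $\mathcal M$ alone gives instead $R=0$ and $\|\mu\|\le2D_n$.

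Let $s_\pm$ be the masses of the Jordan parts $\mu^\pm$. Comparing total masses in (10) gives $|s_+-s_-|\le\|R\|$. Define

$$G=(1-\epsilon)\Big(P^n+\int Q^n\,d\mu^-\Big)+\{\epsilon-(1-\epsilon)s_-\}P^n,$$

$$G'=(1-\epsilon)\Big(P'^n+\int Q^n\,d\mu^+\Big)+\{\epsilon-(1-\epsilon)s_+\}P^n.$$

These have the form (1) whenever $s_\pm\le\bar\epsilon$. Moreover, $G-G'=(1-\epsilon)\{R+(s_+-s_-)P^n\}$, so $\mathrm{TV}(G,G')\le\|R\|$.

If $D_{n,L}\le\epsilon/2$, then $s_\pm\le\epsilon$ and $\|R\|\le\epsilon e^{-2L}$. This proves Lemma 11.

If $D_n\le\bar\epsilon$, the version with $R=0$ has $s_+=s_-\le\bar\epsilon$, so $G=G'$. Conversely, integrating a mean-bounded $h$ against a common batch law gives $(1-\epsilon)\{f_h(P)-f_h(P')\}\le2\epsilon$. This proves Lemma 1. □

### C.2 Proof of Theorem 3

Part 1 follows from (3) with $L=n$, and Lemma 1.

For part 2, take $L=\lceil C_0N^*/n\rceil\le n$. By (3), some mean-bounded $h$ has $|h|\le e^{2L}$ and $f_h(P)-f_h(P')\ge6\epsilon$. Its mean on any batch is at least $(1-\epsilon)f_h(P)-\epsilon$ under $P$, and at most $(1-\epsilon)f_h(P')+\epsilon$ under $P'$. These bounds differ by at least $2\epsilon$. By Hoeffding's inequality, thresholding the average at their midpoint errs with probability at most $\exp(-B\epsilon^2e^{-4L}/2)$.

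For part 3, take $L=\lfloor N^*/(C_0n)\rfloor\ge1$. If $L\ge n$, part 1 applies. Otherwise (3) and Lemma 11 give $\mathrm{TV}(G^B,G'^B)\le1/4$ whenever $B\le e^{2L}/(4\epsilon)$. Every test then errs with probability at least $3/8$ under one of the two priors. Since $2L\ge N^*/(C_0n)$, the claim follows. □

The pairs used here and in the lower bounds of Theorem 4 satisfy $V_n\le\epsilon/4\le1/16$. A trusted batch raises the total variation to at most $5/16$, which leaves an error probability of at least $11/32>1/3$. This proves Remark 1.

### C.3 Proof of Theorem 4

Note that $V_{\lfloor N\rfloor}\le\bar\epsilon$ is equivalent to $N^*>N$. By (3), $N^*>C_0n^2$ implies $D_n\le\bar\epsilon$, which in turn implies $N^*>n^2/C_0$. Together with $V_1\le D_n$, this proves (4).

**Lower bound.** Take any pair with $N^*>C_0N_B$, and put $L=\min\{n,\lceil\frac12\log B\rceil\}$. Then $nL\le N_B$, so $D_{n,L}\le\epsilon/4$. If $L=n$, the pair is confusable. Otherwise Lemma 11 gives $\mathrm{TV}(G^B,G'^B)\le B\epsilon e^{-2L}\le1/4$. In both cases, every estimator has error at least $\ell(P,P')/2$ with probability at least $3/8$ under one of the priors.

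**Upper bound.** The condition on $B$ ensures that $L\ge1$, $e^{4L}\le\sqrt B$ and $nL\ge N_B/16$. By Hoeffding's inequality, all $S_{ij}$ are within $\epsilon/10$ of their means, except with probability at most $2J^2\exp(-\sqrt B\epsilon^2/200)\le\delta$. Mean-boundedness gives $|\mathbb ES_{ij}-f_{ij}(P)|\le2\epsilon$.

Let $P_k$ be a net point nearest to $P$. By Lemma 8 and (5),

$$D_n(P,P_k)\le88n^2\,\mathrm{TV}(P,P_k)\le\epsilon/10.$$

The criterion in step 4 is thus at most $2.3\epsilon$ at $P_k$, and hence also at $\hat P$. Using the score assigned to the pair $(\hat P,P_k)$, we get $1.9\,D_{n,L}(\hat P,P_k)\le4.6\epsilon$. The triangle inequality gives

$$D_{n,L}(\hat P,P)\le3\epsilon.\tag{11}$$

By (3), either $\hat P=P$ or $N^*(\hat P,P)>N_B/(16C_0)$. □

### C.4 Proof of Corollary 5

A pair confusable in the mixed model has $N^*>n$, which gives the upper bound when $\log(1/\rho)<2$. Otherwise take $L=\min\{n,\lfloor\frac12\log(1/\rho)\rfloor\}$. Integrating scores against the common batch law gives

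$$(1-\epsilon)D_{n,L}\le\epsilon(1+\rho e^{2L})\le2\epsilon.$$

So $D_{n,L}\le3\epsilon$, and (3) gives $N^*>nL/C_0\ge cN_\rho$.

Conversely, let $N^*>C_0N_\rho$ and $L=\min\{n,\lceil\frac12\log(e/\rho)\rceil\}$. Then $D_{n,L}\le\epsilon/4$. If $L=n$, Lemma 1 applies. Otherwise Lemma 11, at contamination level $\epsilon/2$, gives $G,G'$ at total variation distance $v\le\epsilon\rho/2$. Consider the law

$$\frac{G+(G'-G)^+}{1+v}=\frac{G'+(G-G')^+}{1+v}.$$

In each representation the central law has weight at least $(1-\epsilon/2)/(1+v)\ge1-\epsilon$. All but mass $v\le\epsilon\rho$ is a mixture of i.i.d. laws. The pair is therefore confusable in the mixed model. □

## D Proof of Theorem 6

**Part 1.** This is the classical great-circle argument (see Bos et al., 2008). Let $a=\sqrt{dP/dM}$, and write $\sqrt{dP'/dM}=a\cos\alpha+a^\perp\sin\alpha$ with $a,a^\perp$ orthonormal in $L^2(M)$. For mean-bounded $h$, the function

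$$\varphi(s)=f_h\big((a\cos s+a^\perp\sin s)^2M\big)$$

is a real trigonometric polynomial of degree at most $2n$, bounded by one. The Bernstein–Szegő inequality states that $\varphi'^2\le4n^2(1-\varphi^2)$. So $\arcsin\varphi$ is $2n$-Lipschitz, which gives $\frac12|\varphi(0)-\varphi(\alpha)|\le\sin\min\{n\alpha,\pi/2\}$.

**Part 2.** Let $\mathsf s$ be the score function of the family at $0$. Differentiability in quadratic mean gives $\alpha(P_0,P_\theta)=\frac12\sqrt I\,|\theta|+o(\theta)$, so part 1 supplies the upper bound. It also gives $P_\theta y=P_0y+\theta P_0(y\mathsf s)+o(\theta)$ for bounded $y$.

Choose a bounded real $y$ with $P_0y=0$ and $P_0y^2=1$, such that $\beta=P_0(y\mathsf s)>0$ is as close to $\sqrt I$ as desired. Following Kothari & O'Donnell (2023), consider the operator

$$U_Q\phi=\frac{1+iy}{1-iy}\,(2Q\phi-\phi)$$

on complex $L^2(Q)$. It is a reflection followed by a unimodular multiplier, so it is unitary.

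Put $\xi=(1+iy)/\sqrt2$, and fix an integer $T\ge\max\{2,\sup|\xi|^2\}$. For fixed $\lambda\in(0,1)$ and $k=\lfloor\lambda n\rfloor$, define

$$\Gamma(Q)=Q(\bar\xi\,U_Q^k\xi)\,\Big(\frac{T-Q|\xi|^2}{T-1}\Big)^{T-1}.$$

With $x=Q|\xi|^2\in[0,T]$, unitarity and the AM–GM inequality give

$$|\Gamma(Q)|\le x\Big(\frac{T-x}{T-1}\Big)^{T-1}\le1$$

for every $Q$. Also, $\Gamma(Q)$ is a sum of products of at most $k+T$ integrals of fixed bounded functions, and $k+T\le n$ for large $n$. As in (7), it follows that $D_n\ge\frac12|\Gamma(P_0)-\Gamma(P_\theta)|$. Since $U_{P_0}\xi=\xi$, we have $\Gamma(P_0)=1$.

Now take $Q=P_\theta$. For small real $\tau$, put

$$y_\tau=\frac{y-\tau}{1+\tau y}=y-\tau(1+y^2)+O(\tau^2),$$

where the remainder is uniform on $\mathcal X$. We have $Qy=(\beta+o(1))\theta$ and $Qy^2\to1$. The intermediate value theorem therefore gives a $\tau=(\beta/2+o(1))\theta$ with $Qy_\tau=0$. The identities

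$$1\pm iy_\tau=\frac{(1\pm iy)(1\mp i\tau)}{1+\tau y}$$

then show that

$$U_Q(1+iy_\tau)=e^{2i\arctan\tau}(1+iy_\tau).$$

This eigenvector converges uniformly to $\sqrt2\,\xi$, and $Q|\xi|^2\to1$. Because $U_Q^k$ is unitary, $\Gamma(P_\theta)\to e^{i\lambda\beta v}$. Hence $\liminf D_n\ge|\sin(\lambda\beta v/2)|$. Optimizing over $\lambda$ and letting $\beta\to\sqrt I$ proves part 2.

**Part 3.** A location family with finite Fisher information is differentiable in quadratic mean. By translation invariance it suffices to consider pairs $(P_0,P_\theta)$ with $\theta>0$. Put $v_*=2\arcsin(\bar\epsilon)/\sqrt I$. For $0<v<v_*$, part 2 shows that $(P_0,P_{v/n})$ is confusable for large $n$.

Suppose that, for some $v>v_*$, pairs $(P_0,P_{\theta_n})$ with $\theta_n\ge v/n$ are confusable along a subsequence. After passing to a further subsequence, there are two cases.

- If $\theta_n\to0$, put $m=\lfloor v/\theta_n\rfloor\le n$. Part 2 gives $D_n\ge D_m\to\sin\min\{v\sqrt I/2,\pi/2\}>\bar\epsilon$.
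- If $\theta_n$ is bounded away from zero, a fixed half-line separates $P_0$ from every $P_{\theta_n}$ by a fixed amount. Then $D_n\ge V_n\to1$.

Both cases contradict Lemma 1. Thus $n\,\omega_{\rm het}(n)\to v_*/2$. □

## E Verification of Table 1

By (4), it suffices to compute $\omega_{\rm Byz}(N)$. Lemma 9 shows that $V_N\le\bar\epsilon$ implies $K_N\le286\bar\epsilon$.

**Discrete laws.** By (5), $2\sqrt N\,V_1\le K_N$, which gives the upper bound $C\epsilon/\sqrt N$. For the coins of Section 2, Cauchy–Schwarz gives $K_N\le2\eta\sqrt N$, and Lemma 8 supplies the matching lower bound. The finite-$B$ rate follows from Theorem 4. When $cN_B<1$, use instead the bound $\mathrm{TV}(\hat P,P)\le3\epsilon$ from (11).

**Gaussian and uniform laws.** At distance $\ell$, we have $V_N=2\Phi(\sqrt N\ell/2)-1$ and $V_N=1-e^{-N\ell}$, respectively.

**Bounded moments.** If $V_N\le\bar\epsilon\le1/3$, Chebyshev's inequality puts the two means within $4$ of each other. After a translation, both laws have $q$-th absolute moment at most $5^q$. Let $g(x)$ be $x$ clipped to $[-T,T]$, where $T=(N/\epsilon)^{1/q}$. Then

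$$|\Delta g|\le K_N\max\{T/N,\ 5/\sqrt N\},$$

and clipping moves each mean by at most $5^qT^{1-q}$. This proves the upper bound.

For the lower bound, coins on $\{\pm1/2\}$ give the first term. The laws $\delta_0$ and $(1-\epsilon/N)\delta_0+(\epsilon/N)\delta_{T/2}$ satisfy $V_N\le\epsilon$ and give the second. □
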